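\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{alg}{Algorithm}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{rem}{Remark}[section]

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\range}{range}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\mb}[1]{\mathbf{#1}}
\allowdisplaybreaks

\begin{document}
\title{\textbf{A short convergence proof for frugal forward-backward splitting methods with deviations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fu, Zheng, Dong, Qin and Zhao proved weak convergence for a general class of frugal forward-backward splitting methods with deviations. We give a short proof of all five assertions of their theorem under the same assumptions. One pass through the resolvents defines a continuous map on the whole product space, and this map satisfies a monotonicity inequality. At a fixed point, the inequality gives the descent estimate. At a small perturbation of a weak cluster point, it gives the weak limit of the resolvent outputs directly. No auxiliary maximally monotone operator, sum theorem or demiclosedness principle is needed.
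\end{abstract}

\section{Introduction}

Let $\HH$ be a real Hilbert space. This paper concerns the problem of finding $x\in\HH$ with
\begin{equation}\label{problem}
0\in\Big(\sum_{i=1}^nF_i+\sum_{j=1}^mB_j\Big)(x),
\end{equation}
where each $F_i:\HH\rightrightarrows\HH$ is maximally monotone and each $B_j:\HH\to\HH$ is $\frac1{L_j}$-cocoercive. A frugal splitting method for \eqref{problem} evaluates one resolvent of each $F_i$ and one value of each $B_j$ per iteration. Such methods that store only $n-1$ vectors were given by Malitsky and Tam \cite{MT} for $m=0$ and by Arag\'on-Artacho et al.\ \cite{ring} for $m=n-1$. \AA kerman et al.\ \cite{ACGN} and Dao et al.\ \cite{DTT} then described large families of them by coefficient matrices.

Deviations are perturbations of an iteration that may be chosen freely within a computable norm bound. They were developed for the forward-backward method by Banert et al.\ \cite{Ban} and Sadeghi et al.\ \cite{SBG}. Fu et al.\ \cite{Fu} added deviations to the framework of \cite{ACGN} and proved that both the stored vectors $\mb z^k$ and the resolvent outputs $\mb x^k$ converge weakly \cite[Theorem 3.1]{Fu}. Theirs is the only proof of this theorem known to us.

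The main difficulty is the passage to weak limits, because resolvents need not be weakly continuous. Even for the Douglas--Rachford method, weak convergence of the resolvent outputs was settled only by Svaiter \cite{Sva}. Bauschke \cite{Bau} later derived it from a demiclosedness principle for several operators. Fu et al.\ use the approach of \cite{ACT,MT}. They show that $\{\mb x^k\}$ is bounded, extract a joint weak cluster point, and rewrite the iteration as an inclusion for an auxiliary block operator. A sum theorem shows that this operator is maximally monotone, and weak-strong closedness of its graph identifies the cluster point.

For methods without deviations, several analyses are available. The one in \cite{ACGN} follows the degenerate proximal point approach of \cite{BCLN}, while \cite{DTT,DTT2} rely on weak-strong closedness. Closest to the present paper is the streamlined analysis of Alcantara et al.\ \cite{ADT}. They express $\mb x^k$ through the inverse of a single operator, considered on the range of the coupling matrix $\mb M$, and invoke a closedness principle for maximally monotone graphs \cite[Fact 2.5]{ADT}. The related abstract theory in \cite{Alc} works with demiclosedness and boundedness conditions.

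We use the same inverse, denoted by $G$, but on the whole of $\HH^n$. There it is still given by the explicit recursion of the algorithm, so it is continuous, and it still satisfies the estimate needed for the descent inequality. Minty's classical perturbation argument \cite{Minty} can therefore be applied to that very estimate. In a few lines it gives
\[
\mb z^k\rightharpoonup\bar{\mb z}\quad\Longrightarrow\quad \mb x^k\rightharpoonup G(\mb M\bar{\mb z})
\]
along any subsequence of the iterates. This implication replaces the whole limiting argument described above, and it is where the simplification lies. The Lyapunov function is that of \cite{Fu}, which follows \cite{SBG}, and the cocoercive terms are estimated as in \cite{Fu}. The only results quoted without proof are the two textbook lemmas in Section 2.

Section 2 fixes the notation. Section 3 recalls the algorithm and proves its convergence.

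\section{Preliminaries}

We write $\N=\{0,1,\dots\}$, and use $\to$ and $\rightharpoonup$ for strong and weak convergence. The sets of fixed points and of zeros of an operator are denoted by $\Fix$ and $\zer$. The space $\HH^n$ carries the product inner product, and $e_n=(1,\dots,1)^\top\in\R^n$.

A real matrix $P$ acts on tuples of vectors of $\HH$ as $\mb P=P\otimes\Id$, with adjoint $\mb P^*=P^\top\otimes\Id$. If $P$ is symmetric and $P\succeq0$, then $\langle\mb x,\mb P\mb x\rangle\ge0$ for all $\mb x$, as one sees by writing $P=W^\top W$. For positive definite $P$ we put $\|\mb x\|_{\mb P}^2=\langle\mb x,\mb P\mb x\rangle$.

\begin{dfn}
An operator $F:\HH\rightrightarrows\HH$ is \emph{monotone} if $\langle x-y,a-b\rangle\ge0$ whenever $a\in F(x)$ and $b\in F(y)$. It is \emph{maximally monotone} if, in addition, it has no proper monotone extension. For $\beta>0$, an operator $B:\HH\to\HH$ is \emph{$\frac1\beta$-cocoercive} if
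\[
\langle x-y,B(x)-B(y)\rangle\ge\tfrac1\beta\|B(x)-B(y)\|^2\qquad\forall x,y\in\HH.
\]
Such an operator is $\beta$-Lipschitz continuous.
\end{dfn}

\begin{dfn}[\cite{ACGN}]
Matrices $C,Q^\top\in\R^{n\times m}$ form a \emph{causal pair} if there are integers $0=A_1\le\dots\le A_n=m$ such that $C_{ij}=0$ for $j>A_i$ and $Q_{ji}=0$ for $j\le A_i$.
\end{dfn}

For a causal pair, $C_{ij}Q_{jh}\ne0$ forces $A_h<j\le A_i$. Hence
\begin{equation}\label{causal}
C_{ij}Q_{jh}=0\qquad\text{whenever }h\ge i.
\end{equation}

\begin{lem}[{\cite[Corollary 23.11]{BC}}]\label{resolvent}
If $F$ is maximally monotone and $d>0$, then the resolvent $J_{dF}=(\Id+dF)^{-1}$ is single-valued, defined on all of $\HH$, and nonexpansive.
\end{lem}

\begin{lem}[Opial's lemma, {\cite[Lemma 2.47]{BC}}]\label{opial}
Let $\{z^k\}$ be a sequence in a real Hilbert space and let $\Theta$ be a nonempty subset of that space. If $\{\|z^k-z\|\}$ converges for each $z\in\Theta$, and $\Theta$ contains every weak sequential cluster point of $\{z^k\}$, then $\{z^k\}$ converges weakly to an element of $\Theta$.
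\end{lem}

\section{Main results}

From now on, the operators are as in \eqref{problem}, with $n\ge2$ and $m\ge0$, and
\[
Z=\zer\Big(\sum_{i=1}^nF_i+\sum_{j=1}^mB_j\Big).
\]
Put $\mb F(\mb x)=F_1(x_1)\times\dots\times F_n(x_n)$, $\mb B(\mb y)=(B_1(y_1),\dots,B_m(y_m))$ and $L=\diag(\frac1{L_1},\dots,\frac1{L_m})$. Summing over the components shows that $\mb F$ is monotone and that
\begin{equation}\label{coco}
\langle\mb y-\mb y',\mb B(\mb y)-\mb B(\mb y')\rangle\ge\|\mb B(\mb y)-\mb B(\mb y')\|_{\mb L}^2\qquad\forall\mb y,\mb y'\in\HH^m.
\end{equation}
When $m=0$, all terms involving $\HH^m$ are omitted.

\subsection{Algorithm}

The following assumptions and algorithm are those of \cite[Section 3.1]{Fu}.

\begin{asm}\label{parameters}
We have $\theta>0$, and there is $\epsilon>0$ such that $\epsilon\le\gamma_k\le1-\epsilon$ and $0\le\xi_k\le1-\epsilon$ for all $k\in\N$.
\end{asm}

\begin{asm}\label{matrices}
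For $M\in\R^{n\times(n-1)}$, $S\in\R^{n\times n}$ and $C,Q^\top\in\R^{n\times m}$ we require:
\begin{itemize}
\item[(a)] $\ker M^\top\subseteq\R e_n$;
\item[(b)] $C,Q^\top$ form a causal pair, and $C^\top e_n=Qe_n=e_m$;
\item[(c)] $S=S^\top$, $e_n^\top Se_n=0$, and
$S\succeq MM^\top+\frac12(1+\frac1\theta)(C^\top-Q)^\top L^{-1}(C^\top-Q)$.
\end{itemize}
\end{asm}

\begin{alg}\label{algorithm}
Let $d_i=2/S_{ii}$, $\mb z^0\in\HH^{n-1}$, $\mb u^0=0\in\HH^m$ and $\mb v^0=0\in\HH^{n-1}$. For $k=0,1,\dots$, perform the following steps.
\begin{enumerate}
\item Put $\mb w^k=\mb M(\mb z^k+\mb v^k)$ and compute, for $i=1,\dots,n$ in turn,
\begin{equation}\label{sweep}
x_i^k=J_{d_iF_i}\bigg(d_i\Big[w_i^k-\sum_{h<i}S_{ih}x_h^k-\sum_{j=1}^mC_{ij}B_j\Big(\sum_{h<i}Q_{jh}x_h^k+u_j^k\Big)\Big]\bigg).
\end{equation}
\item Put $\mb z^{k+1}=\mb z^k-\gamma_k\mb M^*\mb x^k$ and define $l_k\ge0$ by
\begin{equation}\label{lk}
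l_k^2=\frac{1-\gamma_k}{\gamma_k}\Big\|\mb z^{k+1}-\mb z^k+\frac{\gamma_k}{1-\gamma_k}\mb v^k\Big\|^2.
\end{equation}
\item Take any deviations $\mb u^{k+1}$, $\mb v^{k+1}$ with
\begin{equation}\label{budget}
\frac{\gamma_{k+1}}{1-\gamma_{k+1}}\|\mb v^{k+1}\|^2+\frac{\gamma_{k+1}(1+\theta)}2\|\mb u^{k+1}\|_{\mb L^{-1}}^2\le\xi_kl_k^2.
\end{equation}
\end{enumerate}
\end{alg}

\begin{rem}\label{linear}
\begin{itemize}
\item[(1)] Since $M^\top$ has only $n-1$ rows, Assumption \ref{matrices}(a) gives $\ker M^\top=\R e_n$ and $\range M=e_n^\perp$. Thus $MP=I_n-\frac1ne_ne_n^\top$ for some matrix $P$. This identity, its transpose and $M^\top e_n=0$ yield
\begin{equation}\label{kerran}
\ker\mb M^*=\{(x,\dots,x):x\in\HH\},\qquad
\range\mb M=\Big\{\mb w:\sum_{i=1}^nw_i=0\Big\}.
\end{equation}
\item[(2)] As $n\ge2$, no coordinate vector lies in $\ker M^\top$. So $S_{ii}\ge(MM^\top)_{ii}>0$ and $d_i>0$. Excluding $n=1$ loses nothing: in that case Assumption \ref{matrices}(c) forces $S=0$, and $d_1$ is undefined.
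\end{itemize}
\end{rem}

For \emph{arbitrary} $\mb w\in\HH^n$ and $\mb u\in\HH^m$, let $G_{\mb u}(\mb w)\in\HH^n$ be the output of the recursion \eqref{sweep} with $\mb w,\mb u$ in place of $\mb w^k,\mb u^k$, and write $G=G_0$. The map $G:\HH^n\to\HH^n$ is continuous, since it is built in finitely many steps from linear combinations, the operators $B_j$ and resolvents (Lemma \ref{resolvent}). We have $\mb x^k=G_{\mb u^k}(\mb w^k)$, and the fixed point operator of \cite{Fu} is
\[
T(\mb z)=\mb z-\gamma\mb M^*G(\mb M\mb z).
\]
The value of $\gamma>0$ is immaterial, because $\Fix T=\{\mb z:\mb M^*G(\mb M\mb z)=0\}$.

Let $K$ be the lower triangular matrix with $K+K^\top=S$, so that $K_{ii}=1/d_i$ and $K_{ih}=S_{ih}$ for $h<i$. By \eqref{causal}, the innermost sum in \eqref{sweep} may be extended to all $h$ whenever $C_{ij}\neq0$. The definition of the resolvent therefore gives
\begin{equation}\label{inclusion}
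\mb x=G_{\mb u}(\mb w)\quad\Longleftrightarrow\quad
\mb w\in\mb F(\mb x)+\mb K\mb x+\mb C\mb B(\mb Q\mb x+\mb u).
\end{equation}

The correspondence between fixed points and solutions is known \cite[Theorem 3.6]{ACGN}, \cite[Lemma 3.5]{DTT}. We include the short argument of \cite{ACGN}.

\begin{lem}\label{fixed}
Under Assumption \ref{matrices},
\[
\{G(\mb M\mb z):\mb z\in\Fix T\}=\{(x,\dots,x):x\in Z\}.
\]
\end{lem}

\begin{proof}
By \eqref{kerran}, $\mb z\in\Fix T$ exactly when $G(\mb M\mb z)$ has equal components. By \eqref{kerran} and \eqref{inclusion}, a vector $\mb x=(x,\dots,x)$ has the form $G(\mb M\mb z)$ exactly when $\mb F(\mb x)+\mb K\mb x+\mb C\mb B(\mb Q\mb x)$ contains a vector whose components sum to zero. Since $e_n^\top Ke_n=\frac12e_n^\top Se_n=0$ and $C^\top e_n=Qe_n=e_m$, the possible sums form the set $\sum_iF_i(x)+\sum_jB_j(x)$.
\end{proof}

\subsection{Convergence analysis}

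The proof rests on one inequality. It extends the estimate in the proof of \cite[Lemma 3.2]{Fu} to an arbitrary comparison point $\mb w'$, which need not come from a fixed point or even lie in $\range\mb M$.

\begin{lem}\label{key}
Let Assumption \ref{matrices} hold with $\theta>0$. Let $\mb w,\mb w'\in\HH^n$ and $\mb u\in\HH^m$, and put $\mb x=G_{\mb u}(\mb w)$ and $\mb x'=G(\mb w')$. Then
\begin{equation}\label{mono}
2\langle\mb x-\mb x',\mb w-\mb w'\rangle\ge\|\mb M^*(\mb x-\mb x')\|^2-\frac{1+\theta}2\|\mb u\|_{\mb L^{-1}}^2.
\end{equation}
\end{lem}

\begin{proof}
Put $\mb p=\mb x-\mb x'$, $\mb q=(\mb C^*-\mb Q)\mb p$ and $\mb b=\mb B(\mb Q\mb x+\mb u)-\mb B(\mb Q\mb x')$, so that $\mb C^*\mb p=(\mb Q\mb p+\mb u)+(\mb q-\mb u)$. Then
\begin{align*}
2\langle\mb p,\mb w-\mb w'\rangle
&\ge\langle\mb p,\mb S\mb p\rangle+2\langle\mb C^*\mb p,\mb b\rangle\\
&\ge\langle\mb p,\mb S\mb p\rangle+2\|\mb b\|_{\mb L}^2+2\langle\mb q-\mb u,\mb b\rangle\\
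&\ge\langle\mb p,\mb S\mb p\rangle-\tfrac12\|\mb q-\mb u\|_{\mb L^{-1}}^2\\
&\ge\langle\mb p,\mb S\mb p\rangle-\tfrac12\big(1+\tfrac1\theta\big)\|\mb q\|_{\mb L^{-1}}^2-\tfrac{1+\theta}2\|\mb u\|_{\mb L^{-1}}^2.
\end{align*}
The first line uses \eqref{inclusion}, the monotonicity of $\mb F$ and $K+K^\top=S$. The second uses \eqref{coco}, and the last two use Young's inequality. By Assumption \ref{matrices}(c), the first two terms of the last line add up to at least $\|\mb M^*\mb p\|^2$.
\end{proof}

We can now prove the convergence theorem.

\begin{theorem}[{\cite[Theorem 3.1]{Fu}}]\label{main}
Suppose that $Z\ne\emptyset$ and that Assumptions \ref{parameters} and \ref{matrices} hold. Then the sequences of Algorithm \ref{algorithm} have the following properties.
\begin{itemize}
\item[{\rm(i)}] $\sum_kl_k^2<\infty$, $\mb u^k\to0$ and $\mb v^k\to0$.
\item[{\rm(ii)}] $\lim_k\|\mb z^k-\mb z\|$ exists for each $\mb z\in\Fix T$.
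\item[{\rm(iii)}] $\mb z^{k+1}-\mb z^k\to0$, and $\sum_is_ix_i^k\to0$ whenever $s\in\R^n$ and $\sum_is_i=0$.
\item[{\rm(iv)}] $\mb z^k\rightharpoonup\bar{\mb z}$ for some $\bar{\mb z}\in\Fix T$.
\item[{\rm(v)}] $\mb x^k\rightharpoonup(\bar x,\dots,\bar x)$ for some $\bar x\in Z$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\mb r^k=\mb M^*\mb x^k$, so that $\mb z^{k+1}=\mb z^k-\gamma_k\mb r^k$.

(i) and (ii). By Lemma \ref{fixed}, $\Fix T\neq\emptyset$. Take any $\mb z\in\Fix T$. Expanding the squares gives
\begin{align*}
\|\mb z^{k+1}-\mb z\|^2+l_k^2
={}&\|\mb z^k-\mb z\|^2+\frac{\gamma_k}{1-\gamma_k}\|\mb v^k\|^2\\
&+\gamma_k\Big[\|\mb r^k\|^2-2\langle\mb r^k,\mb z^k+\mb v^k-\mb z\rangle\Big].
\end{align*}
Apply \eqref{mono} with $(\mb w,\mb u)=(\mb w^k,\mb u^k)$ and $\mb w'=\mb M\mb z$. Since $\mb M^*G(\mb M\mb z)=0$, it says that the bracket is at most $\frac{1+\theta}2\|\mb u^k\|_{\mb L^{-1}}^2$. By \eqref{budget}, the nonnegative numbers $V_k=\|\mb z^k-\mb z\|^2+l_{k-1}^2$ therefore satisfy
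\[
V_{k+1}\le\|\mb z^k-\mb z\|^2+\xi_{k-1}l_{k-1}^2\le V_k-\epsilon\, l_{k-1}^2\qquad(k\ge1).
\]
So $\{V_k\}$ converges and $\sum_kl_k^2<\infty$. In particular $l_k\to0$, which gives (ii). It also gives $\mb u^k\to0$ and $\mb v^k\to0$, because both coefficients on the left of \eqref{budget} are at least $\epsilon/2$.

(iii). Since $\gamma_k\ge\epsilon$ and $\frac{\gamma_k}{1-\gamma_k}\le\frac1\epsilon$, it follows from \eqref{lk} that
\[
\epsilon\|\mb r^k\|\le\|\mb z^{k+1}-\mb z^k\|\le\epsilon^{-1/2}l_k+\epsilon^{-1}\|\mb v^k\|\to0.
\]
If $\sum_is_i=0$, then $s=Mc$ for some $c\in\R^{n-1}$ by Remark \ref{linear}(1), and so $\sum_is_ix_i^k=\sum_jc_jr_j^k\to0$.

(iv) and (v). We claim that, along any subsequence,
\begin{equation}\label{claim}
\mb z^k\rightharpoonup\bar{\mb z}\quad\Longrightarrow\quad\mb x^k\rightharpoonup G(\mb M\bar{\mb z}).
\end{equation}
Fix $\mb y\in\HH^n$ and $t>0$. Apply \eqref{mono} with $(\mb w,\mb u)=(\mb w^k,\mb u^k)$ again, now with $\mb w'=\mb M\bar{\mb z}+t\mb y$ and $\mb x'=G(\mb w')$. Dropping the term $\|\mb M^*(\mb x^k-\mb x')\|^2$, we get
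\[
t\langle\mb x^k-\mb x',\mb y\rangle\le\langle\mb r^k-\mb M^*\mb x',\,\mb z^k+\mb v^k-\bar{\mb z}\rangle+\frac{1+\theta}4\|\mb u^k\|_{\mb L^{-1}}^2.
\]
Along the subsequence the right side tends to zero: $\mb u^k\to0$, and the inner product pairs a strongly convergent sequence with a bounded, weakly null one. Hence
\[
\limsup_k\,\langle\mb x^k,\mb y\rangle\le\langle G(\mb M\bar{\mb z}+t\mb y),\mb y\rangle .
\]
Let $t\downarrow0$. As $G$ is continuous, $\limsup_k\langle\mb x^k-G(\mb M\bar{\mb z}),\mb y\rangle\le0$. The same holds for $-\mb y$, and \eqref{claim} follows.

If $\bar{\mb z}$ is a weak sequential cluster point of $\{\mb z^k\}$, then \eqref{claim} and $\mb M^*\mb x^k\to0$ give $\mb M^*G(\mb M\bar{\mb z})=0$, that is, $\bar{\mb z}\in\Fix T$. Together with (ii) and Lemma \ref{opial}, this proves (iv). Now \eqref{claim} applies to the whole sequence, and Lemma \ref{fixed} shows that the limit $G(\mb M\bar{\mb z})$ equals $(\bar x,\dots,\bar x)$ with $\bar x\in Z$. This proves (v).
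\end{proof}

\begin{rem}
\begin{itemize}
\item[(1)] It matters that $G$ is defined outside $\range\mb M$, although the algorithm never uses such inputs. Directions $\mb y\in\range\mb M$ detect only $\mb M^*\mb x^k$. They yield $\bar{\mb z}\in\Fix T$, which is the usual demiclosedness conclusion. The directions $\mb y=(y,\dots,y)$ detect the common limit of the $x_i^k$, so the same computation also yields (v).
\item[(2)] The implication \eqref{claim} does the work of the closedness principles in \cite{Sva,Bau,ADT}. Those principles identify a weak limit that is already known to exist. To use them, one first bounds $\{\mb x^k\}$ and extracts a subsequence, and afterwards shows that the cluster point is unique. The proof of \eqref{claim} gives the existence and the value of the limit together, so these three steps disappear. Maximal monotonicity enters only through Lemma \ref{resolvent}, which is needed to define the algorithm.
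\end{itemize}
\end{rem}

\begin{thebibliography}{00}

\bibitem{MT}
Malitsky, Y., Tam, M.K. Resolvent splitting for sums of monotone operators with minimal lifting. Mathematical Programming. 201, 231--262 (2023).

\bibitem{ring}
Arag\'on-Artacho, F.J., Malitsky, Y., Tam, M.K., Torregrosa-Bel\'en, D. Distributed forward-backward methods for ring networks. Computational Optimization and Applications. 86, 845--870 (2023).

\bibitem{ACGN}
\AA kerman, A., Chenchene, E., Giselsson, P., Naldi, E. Splitting the forward-backward algorithm: a full characterization. arXiv:2504.10999 (2025).

\bibitem{DTT}
Dao, M.N., Tam, M.K., Truong, T.D. A general approach to distributed operator splitting. arXiv:2504.14987 (2025).

\bibitem{Ban}
Banert, S., Rudzusika, J., \"Oktem, O., Adler, J. Accelerated forward-backward optimization using deep learning. SIAM Journal on Optimization. 34(2), 1236--1263 (2024).

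\bibitem{SBG}
Sadeghi, H., Banert, S., Giselsson, P. Forward-backward splitting with deviations for monotone inclusions. Applied Set-Valued Analysis and Optimization. 6(2), 113--135 (2024).

\bibitem{Fu}
Fu, Y., Zheng, H., Dong, Q.L., Qin, X., Zhao, J. Frugal forward-backward splitting methods with deviations. arXiv:2509.03865 (2025).

\bibitem{Sva}
Svaiter, B.F. On weak convergence of the Douglas--Rachford method. SIAM Journal on Control and Optimization. 49(1), 280--287 (2011).

\bibitem{Bau}
Bauschke, H.H. New demiclosedness principles for (firmly) nonexpansive operators. arXiv:1103.0991 (2011).

\bibitem{ACT}
Arag\'on-Artacho, F.J., Campoy, R., Tam, M.K. Strengthened splitting methods for computing resolvents. arXiv:2011.01796 (2020).

\bibitem{BCLN}
Bredies, K., Chenchene, E., Lorenz, D.A., Naldi, E. Degenerate preconditioned proximal point algorithms. SIAM Journal on Optimization. 32(3) (2022). arXiv:2109.11481.

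\bibitem{DTT2}
Dao, M.N., Tam, M.K., Truong, T.D. Weak and strong convergence of a general splitting approach for monotone multioperator inclusions. arXiv:2611.05884 (2026).

\bibitem{ADT}
Alcantara, J.H., Dao, M.N., Takeda, A. A splitting framework for composite semimonotone inclusions. arXiv:2608.16609 (2026).

\bibitem{Alc}
Alcantara, J.H. Degenerate preconditioned proximal point algorithms as forward methods for nonmonotone inclusions. arXiv:2611.20523 (2026).

\bibitem{Minty}
Minty, G.J. On a ``monotonicity'' method for the solution of nonlinear equations in Banach spaces. Proceedings of the National Academy of Sciences of the United States of America. 50, 1038--1041 (1963).

\bibitem{BC}
Bauschke, H.H., Combettes, P.L. \textit{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer (2017).

\end{thebibliography}
\end{document}
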